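# Superlinear Large Deviation Exponents for Quantiles of Monotone Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a monotone function of $d$ independent inputs, and let $c$ be the probability margin between its $r$-quantile and the ends of a tolerance interval. Jin and Fu showed that the sample quantile of $N$ Latin hypercube runs misses this interval with probability exponentially small in $N$. We construct a weighted sample quantile whose miss probability is at most $2\exp(-c^2\sqrt d\,N^{1+1/d}/C)$ for $N\ge2^d$, where $C$ is an absolute constant. For $d\ge2$, $c\le c_0(r)$ and $2^d\le N\le(c_0\sqrt d/c)^d$, this exponent is minimax optimal among sampling plans fixed in advance, up to constants depending only on $r$. If $c$ is held fixed, adaptive sampling does not improve its order either, in a slightly shorter range of $N$. For $N<2^d$, our upper and lower exponents for fixed plans agree within a factor $O(\log d)$.

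## 1 Introduction

Anyone who reports a simulated Value-at-Risk needs to know how likely the figure is to be off by more than a stated tolerance. Jin and Fu (2001) studied this *miss probability* by large deviations methods. Their main result, Theorem 3.1, shows that for negatively dependent samples it decays exponentially in the sample size, at no less than the rate for independent samples. The result applies to Latin hypercube sampling (LHS) when the output is a monotone function of independent inputs. For the same models, their Theorem 4.1 gives a product-grid estimator that never misses once the grid is fine enough. We ask how small the miss probability can be made in these models with a given number of runs.

Drew and Homem-de-Mello (2005) compared large deviation bounds for LHS with those for independent sampling, and Dong and Nakayama (2017) built asymptotic confidence intervals for LHS quantiles. For integration of monotone functions in a fixed dimension $d\ge2$, Papageorgiou (1993) obtained the randomized error rates $N^{-1/2-1/(2d)}$ without adaptation and $N^{-1/2-1/d}$ with it. Hinrichs, Novak and Woźniakowski (2011) proved that deterministic methods need exponentially many evaluations in $d$. Bousquet (2012) studied sequential designs for monotone exceedance probabilities, Kunsch (2019) the dimension dependence of monotone approximation, and Kunsch (2023) optimal confidence bounds for smooth integrands. None of these works determines the best miss probability as a joint function of sample size, tolerance and dimension.

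To state the problem, let $Y=h(X_1,\dots,X_d)$ with independent inputs and a Borel function $h$. We call $h$ *monotone* if in each coordinate it is either non-decreasing throughout or non-increasing throughout. The directions need not be known. After composing $h$ with the inverse distribution functions of the inputs, we may take $X$ to be uniform on $(0,1)^d$. Let $F$ be the distribution function of $Y$ and $\xi_r=\min\{y:F(y)\ge r\}$. We write $\mathcal H(r,c,\varepsilon)$ for the class of monotone $h$ satisfying the margin condition of Jin and Fu,
$$F(\xi_r-\varepsilon)\le r-c,\qquad F(\xi_r+\varepsilon)\ge r+c. \tag{1}$$
Cost is the number $N$ of evaluations of $h$.

For fixed $r$ and small $c$, Theorem 3.1 of Jin and Fu guarantees an exponent of order $c^2N$. Their Theorem 4.1 requires $N>(2d/c)^d$. A third benchmark is classical stratification, with one random point in each of $N=m^d$ equal cubes. A monotone indicator is non-constant on at most $dm^{d-1}$ of these cubes, so Hoeffding's inequality gives the exponent $2c^2N^{1+1/d}/d$. This exceeds $2c^2N$ only when $N>d^d$.

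Our results are expressed through
$$R(N)=1+\sqrt d\,(N^{1/d}-1),\qquad R_*(N)=1+\frac{R(N)-1}{\log(e+d/\log N)}.$$
For $N\ge2^d$, both lie between $\frac14\sqrt d\,N^{1/d}$ and $\sqrt d\,N^{1/d}$. The contributions are the following.

- We give an estimator with exponent at least $c^2NR_*(N)/C$ for every $h\in\mathcal H(r,c,\varepsilon)$. Its gain over $c^2N$ is unbounded as soon as $\log N\gg\sqrt d\log d$. For $N\ge2^d$ it improves the stratification bound by a factor of order $d^{3/2}$. The same estimator never misses when $N\ge(C\sqrt d/c)^d$.
- For $d\ge2$, $c\le c_0(r)$ and $N\le(c_0\sqrt d/c)^d$, no nonadaptive procedure, linear or not, has a worst-case exponent above $C_r(1+c^2NR(N))$. In this range the new estimator therefore has the optimal order when $N\ge2^d$, and the exponent of Jin and Fu has the optimal order when $\log N\le\sqrt d$.
- For fixed $r$ and $c\le c_0$, with $d\ge2$ and $2^d\le N\le c(c_0\sqrt d/c)^d$, the order $\sqrt d\,N^{1+1/d}$ is optimal even among adaptive procedures.

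Several ingredients come from earlier work. Approximation of monotone functions by low-order Walsh or Haar expansions is due to Bshouty and Tamon (1996) and Kunsch (2019). Regression weights appear in Hesterberg and Nelson (1998) and Migliorati and Nobile (2018), and rejection of unbalanced samples in Morgan and Rubin (2012). Our hard instances are continuous relatives of the random monotone formulas of Talagrand (1996) and Blum, Burch and Langford (1998).

An $L^2$ approximation controls the variance, but does not give a Gaussian tail far from the mean. The main step here is to replace a monotone indicator by a *majorant* chosen according to the Chernoff parameter $\lambda$. The bias of this majorant is linear in $\lambda$, while its high-frequency part is exponentially small in $\lambda$.

Section 2 collects three lemmas. Section 3 defines and analyzes the estimator, and Section 4 proves the lower bounds. Section 5 specializes the result to Value-at-Risk, and Section 6 concludes. Two longer proofs are in the Appendix.

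## 2 Preliminary Results

Throughout, $C$ denotes an absolute constant and $C_r$ a constant depending only on $r$. Both may change from line to line. The volume of a set $B$ is $|B|$, and $\|\cdot\|$ is the $L^2$ norm.

### 2.1 Majorants of Monotone Indicators

Fix integers $m\ge1$ and $1\le k\le d$, and put
$$\eta=\frac{\sqrt d}{mk}.$$
Let $\mathcal V_k$ be the span of the indicators of dyadic boxes of volume $2^{-k}$ in the unit cube. It has an orthonormal basis of $\pm1$-valued Walsh functions $\chi_0=1,\chi_1,\dots,\chi_{D-1}$, where
$$d+1\le D\le2^k\binom{d+k}{k}\le(4ed/k)^k. \tag{2}$$

Let $a_i=\min(i,m+1-i)$ for $1\le i\le m$, and $a_i=0$ otherwise. Then $s_m:=\sum_i a_i^2\ge m^3/16$. Divide the unit interval into consecutive intervals $I_1,\dots,I_m$ of lengths $p_i=a_i^2/s_m$. The $m^d$ products of these intervals are called *cells*. For a cell $B$ and a function $g$, rescale $g|_B$ affinely to the unit cube, and let $\delta_B(g)$ be its $L^2$ distance from $\mathcal V_k$.

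**Lemma 2.1:** Let $f$ be a monotone indicator. There is a family $\mathcal B$ of cells, of total volume at most $C\sqrt d/m$, with the following property. For each $0<t\le1$ there is a function $g$ such that, up to null sets, $f\le g\le1$ and

(a) on each cell outside $\mathcal B$, the functions $f$ and $g$ equal the same constant;

(b) $\int(g-f)\le Ct\sqrt d/m$;

(c) $\sum_B|B|\,\delta_B(g)^2\le C\eta\,e^{-tk/10}$.

**Proof:** See the Appendix.

### 2.2 Balanced Sampling Within a Cell

Let $n\ge D^5$, and let $U_1,\dots,U_n$ be independent uniform points in the unit cube. Write $P_n$ for their empirical mean and $P$ for the integral. Put $\bar v=\min(1,\max(0,v))$ and
$$Z=(P_n\chi_\alpha)_{1\le\alpha<D},\qquad T=\sup\{|(P_n-P)\bar v|:v\in\mathcal V_k,\ \|v\|\le1\}.$$
We have $E|Z|^2\le D/n$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) bound $ET$ by four times the Rademacher average of the unit ball of $\mathcal V_k$. Hence $ET\le4\sqrt{D/n}$. By Markov's inequality, the event
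$$G=\{|Z|\le2\sqrt{D/n},\ T\le16\sqrt{D/n}\}$$
has probability at least $1/2$.

The *balanced rule* draws the points conditionally on $G$ and sets
$$Q_ng=\frac1n\sum_{i=1}^n\Big(1+|Z|^2-\sum_{\alpha\ge1}Z_\alpha\chi_\alpha(U_i)\Big)g(U_i).$$
The weights sum to one. They are positive because $\sqrt D\,|Z|\le2D^{-3/2}<1$.

**Lemma 2.2:** Let $g$ take values in $[0,1]$, and let $\delta$ be its $L^2$ distance from $\mathcal V_k$. For all $\lambda\ge0$,
$$\log E\exp\{\lambda n(Q_ng-Pg)\}\le Cn\lambda^2\big(e^\lambda\delta^2+1/D\big).$$

**Proof:** See the Appendix.

### 2.3 Random Orthants

We use three standard facts about a Poisson process $\Pi$ with finite intensity measure $\nu$ (see Last and Penrose 2017).

- *Harris inequality:* increasing events are nonnegatively correlated.
- *Mecke equation:* $E\sum_{y\in\Pi}\varphi(y,\Pi\setminus\{y\})=\int E\varphi(y,\Pi)\,\nu(dy)$ for $\varphi\ge0$.
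- *Change of intensity:* multiplying $\nu$ by $1+\gamma$ on a set $O$ gives the likelihood ratio $(1+\gamma)^{\Pi(O)}e^{-\gamma\nu(O)}$, whose second moment is $e^{\gamma^2\nu(O)}$.

Write $O_x=\{y:y\ge x\}$, with the coordinatewise order.

**Lemma 2.3:** Let $d\ge2$, $N'\ge1$ and $L\ge4$. Suppose
$$\sigma=\frac{\sqrt d}{24L\,R(N')},\qquad 0<W\le\frac{d}{24L\,N'^{1/d}},$$
and let $S^*=\{x\in(0,1)^d:\tau<|x|_1\le\tau+W\}$ for some $\tau$. There are a finite measure $\nu$ on $[0,\infty)^d$ and a number $v_0>0$ such that

(a) $e^{-W/\sigma}/64\le\nu(O_x)\le1/32$ for all $x\in S^*$;

(b) $|\{x\in S^*:x\le y\}|\le v_0$ for $\nu$-almost every $y$;

(c) $v_0\le2/(LN')$ and $v_0\le192\,\sigma/(L\sqrt d)$.

**Proof:** Put $z=1/(24\sigma)=L(N'^{1/d}-1)+L/\sqrt d$ and $v_0=2(1+z)^{-d}$. Since $1+L/\sqrt d\le L$,
$$N'^{1/d}(1+L/\sqrt d)\le1+z\le2LN'^{1/d}.$$
The left inequality gives $(1+z)^d\ge LN'$. Also $(1+z)^d\ge d^2z^2/4$ and $z\ge L/\sqrt d$. These bounds prove (c). The right inequality gives $12W(1+z)\le d$.

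Let $\nu_0(dy)=\sigma^{-d}e^{-(|y|_1-\tau)/\sigma}dy$. For $x\in S^*$ we have $\nu_0(O_x)=e^{-(|x|_1-\tau)/\sigma}\in[e^{-W/\sigma},1]$. If $y$ has law $\nu_0(\cdot\mid O_x)$ and $x'\in S^*$, then
$$\Pr[y\ge x']=\exp\Big(-\sum_j(x_j'-x_j)_+/\sigma\Big)\le e^{W/(2\sigma)}e^{-|x-x'|_1/(2\sigma)}.$$
In each coordinate,
$$\int_0^1e^{-|u-x_j|/(2\sigma)}du\le4\sigma(1-e^{-1/(4\sigma)})\le\frac1{1+3z},$$
where we used $(1-e^{-u})/u\le1/(1+u/2)$. Moreover, $W/(2\sigma)\le dz/(1+z)$ and $e^{z/(1+z)}\le(1+3z)/(1+z)$. Thus the volume in (b) has mean at most $v_0/2$ under $\nu_0(\cdot\mid O_x)$.

Let $\nu$ be $\nu_0/32$ restricted to those $y$ for which this volume is at most $v_0$. Markov's inequality gives (a). □

## 3 New Quantile Estimator

Let $N\ge2$ and $M=(4e)^6$. The estimator is computed in three steps.

**Step 1**: If $N\ge M^d$, take $k=d$ and $m=\lfloor N^{1/d}/M\rfloor$. Otherwise take $m=1$ and
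$$k=\Big\lfloor\frac{\log N}{100\log(e+d/\log N)}\Big\rfloor.$$
If $k<\sqrt d$, let $Q$ be the empirical mean of $N$ independent uniform points and go to Step 3.

**Step 2**: Independently in each cell $B$, generate a rescaled balanced rule $Q_B$ with $n_B=D^5+\lfloor N|B|/2\rfloor$ points. Set $Q=\sum_B|B|\,Q_B$.

**Step 3**: Evaluate $h$ at the points of $Q$ and return
$$\widehat\xi_N=\min\{y:Q\mathbf 1_{\{h\le y\}}\ge r\}.$$

The points and weights depend only on $N$, $d$ and the random numbers drawn. Our main result is the following.

**Theorem 3.1:** The estimator uses at most $N$ evaluations. There is an absolute constant $C$ such that, for all $d\ge1$, $N\ge2$, $0<r<1$, $c,\varepsilon>0$ and $h\in\mathcal H(r,c,\varepsilon)$,
$$\Pr\big[|\widehat\xi_N-\xi_r|>\varepsilon\big]\le2\exp\big(-c^2NR_*(N)/C\big). \tag{3}$$
The probability is zero if $N^{1/d}\ge C\sqrt d/c$.

**Proof:** *Choice of parameters.* Step 2 uses at most $m^dD^5+N/2$ points. Since $2D^5\le D^6$, it suffices by (2) to check that $m^d(4ed/k)^{6k}\le N$.

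For $N\ge M^d$ this is immediate. In that case we also have $1/\eta=m\sqrt d\ge R(N)/(2M)$.

For $N<M^d$, put $u=(\log N)/d<\log M$ and $y=u/(100\log(e+1/u))$. Then $k/d\le y\le1$ and
$$y\log(4e/y)\le\frac{u}{100}\big(\log(400e)+2\big)\le\frac u6.$$
Since $y\log(4e/y)$ increases on $(0,1]$, the budget is respected. As $u$ is bounded, we also have $R_*(N)\le1+C(k+1)/\sqrt d$.

Consequently $1/\eta\ge R_*(N)/C$ whenever Step 2 is used, and $R_*(N)\le C$ otherwise.

*Exponential moments.* We claim that for every monotone indicator $f$ and every $\lambda>0$,
$$\log E\exp\{\lambda N(Qf-Pf)\}\le C\lambda^2N/R_*(N). \tag{4}$$
When Step 2 is skipped, this follows from Hoeffding's lemma. Otherwise it suffices to prove the bound $C\lambda^2N\eta$. Null sets play no role, because each sample point has a density.

Suppose first that $\lambda\le k/20$. Take $g$ from Lemma 2.1 with $t=20\lambda/k$. Positivity of the weights and part (b) give
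$$Qf-Pf\le Qg-Pg+C\lambda\eta. \tag{5}$$
Since $n_B\ge N|B|/2$, the number $\lambda_B=\lambda N|B|/n_B$ satisfies $\lambda_B\le2\lambda$ and $n_B\lambda_B^2\le2\lambda^2N|B|$. Cells outside $\mathcal B$ contribute no error. Applying Lemma 2.2 with parameter $\lambda_B$ in each remaining cell and using independence, we obtain
$$\begin{aligned}\log Ee^{\lambda N(Qg-Pg)}&\le C\lambda^2N\Big(e^{2\lambda}\sum_B|B|\delta_B(g)^2+\frac1D\sum_{B\in\mathcal B}|B|\Big)\\&\le C\lambda^2N\Big(\eta\,e^{2\lambda-tk/10}+\frac{\sqrt d}{mD}\Big)\le C\lambda^2N\eta.\end{aligned}$$
The last inequality uses $tk/10=2\lambda$ and $D>k$. Together with (5), this proves (4) for $\lambda\le k/20$.

For $\lambda>k/20$, part (a) gives the almost sure bound
$$|Qf-Pf|\le C\sqrt d/m=Ck\eta. \tag{6}$$
The right side is at most $20C\lambda\eta$, and (4) follows again.

*Passage to quantiles.* Optimizing over $\lambda$ in (4) gives
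$$\Pr[Qf-Pf\ge c]\le\exp(-c^2NR_*(N)/C).$$
By (1), the event $\widehat\xi_N\le\xi_r-\varepsilon$ implies $Qf-Pf\ge c$ for $f=\mathbf 1_{\{h\le\xi_r-\varepsilon\}}$. The event $\widehat\xi_N>\xi_r+\varepsilon$ implies the same for $f=\mathbf 1_{\{h>\xi_r+\varepsilon\}}$. Both indicators are monotone, so (3) follows.

Finally, suppose $N^{1/d}\ge C\sqrt d/c$ with $C$ large enough. Then $N\ge M^d$ and the right side of (6) is less than $c$, so both events have probability zero. □

**Remark**: If $F$ is continuous at $\xi_r+\varepsilon$, the theorem holds with "$\ge\varepsilon$" in place of "$>\varepsilon$". Use $f=\mathbf 1_{\{h\ge\xi_r+\varepsilon\}}$ in the last step.

Neither estimator of Jin and Fu satisfies (3). To see this, call $A\subset(0,1)^d$ a *lower set* if $x'\le x\in A$ implies $x'\in A$, and put $h_A=3\varepsilon\mathbf 1_{A^c}$. Assume $c<\min(r,1-r)$. We call $A$ *large* if $|A|\ge r+c$ and *small* if $|A|\le r-c$. In both cases $h_A\in\mathcal H(r,c,\varepsilon)$. Its $r$-quantile is $0$ for a large set and $3\varepsilon$ for a small one.

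**Example (LHS):** Let $d\ge2$, suppose $s=\sqrt{r-c}>r$, and take $A=\{x_1\le s,\ x_2\le s\}$. With probability $\binom N{\lfloor sN\rfloor}^{-1}\ge2^{-N}$, the same $\lfloor sN\rfloor$ points are lowest in both coordinates. The estimator then misses, provided $\lfloor sN\rfloor\ge rN$. Thus the worst-case exponent of LHS grows only linearly in $N$. □

**Example (product grid):** The second estimator of Jin and Fu evaluates $h$ on the product of $d$ independent stratified samples of size $n$, so $N=n^d$. Take $A=\{\min_jx_j\le s\}$ with $|A|=r+c$. With probability $(1-ns)^d$ no grid point lies in $A$, and the estimator misses. If $n\le d/(2\log\frac1{1-r-c})$, this probability is at least $(1-r-c)^{2n}$. For fixed $r,c$ and large $d$, this range includes budgets at which $\widehat\xi_N$ never misses. □

## 4 Large Deviation Lower Bounds

A *procedure* may use internal randomness. It evaluates $h$ at no more than $N$ points, each of which may depend on earlier values, and returns a measurable function of what it has seen. It is *nonadaptive* if the points depend only on the internal randomness. It may know $r$, $c$ and $\varepsilon$. The inputs are uniform, and the worst-case miss probability is
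$$\beta=\sup_{h\in\mathcal H(r,c,\varepsilon)}\Pr\big[|\widehat\xi-\xi_r|>\varepsilon\big].$$

**Theorem 4.1:** For each $0<r<1$ there are $c_0,C_r>0$ such that the following hold for $d\ge2$, $0<c\le c_0$ and $\varepsilon>0$.

(a) If $N\le(c_0\sqrt d/c)^d$, every nonadaptive procedure has
$$\beta\ge c_0\exp\big(-C_r\,c^2NR(N)\big).$$

(b) If $N\le c\,(c_0\sqrt d/c)^d$, every procedure has
$$\beta\ge c_0\exp\big(-C_rN\,[1+cR(N/c)]\big).$$

**Proof:** Comparing the output with $3\varepsilon/2$ turns the procedure into a test between large and small lower sets. On each such set the test errs with probability at most $\beta$.

*Parameters.* We choose a large constant $L_0$, then large constants $L_1,L_2$, and then $c_0<\min(r,1-r,1/(24L_1L_2))$. All depend only on $r$. Let $N'=N$ in (a) and $N'=N/c$ in (b). Take $\sigma$ from Lemma 2.3 with $L=L_2$, and set
$$W=\max(\sigma,L_1c\sqrt d),\qquad\omega=W/\sqrt d.$$
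The assumption on $N$ and the inequality $R(N')\ge N'^{1/d}$ show that $W$ satisfies the hypothesis of that lemma. Also $L_1c\le\omega\le1/96$.

Let $J$ be the interval with center $r+(d-1)/2$ and length $\sqrt{d-1}/4$. It contains at least $1/(C\omega)$ disjoint intervals $(\tau,\tau+W]$, each of which defines a slab $S^*$.

In (a), choose the slab with the least expected number of evaluation points. With probability at least $1/2$ it contains at most $n=CN\omega$ of them. In (b), choose any of the slabs and put $n=N$. In both cases, call a value of the internal randomness *good* if at most $n$ evaluations can fall in $S^*$. Since $n\le CN'\omega$, the measure $\nu$ and the number $v_0$ from Lemma 2.3 satisfy
$$nv_0\le C\omega/L_2,\qquad v_0\le C\omega/L_2. \tag{7}$$

*Random lower sets.* Put $b=\min(r,1-r)/2$. For $\theta\in[r-b,r]$ define
$$A_\theta=\{x_d<\theta\}\cup\{x_d<\theta+b,\ |x|_1\le\tau\},\qquad S=S^*\cap\{\theta\le x_d<\theta+b\}.$$
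Within distance $\frac38\sqrt{d-1}$ of its mean, the density of a sum of $d-1$ uniform variables lies between $1/(C\sqrt d)$ and $C/\sqrt d$. For large $d$ this is the local central limit theorem. For each of the remaining $d$, the density is positive and continuous on that closed interval. Hence
$$\omega/C_r\le|S|\le C\omega$$
uniformly in $\theta$.

A finite set $\Pi$ *covers* $x$ if it meets $O_x$. Let $A(\Pi)$ be the union of $A_\theta$ and the covered part of $S$, and let $V$ be the volume of that covered part. Both $A(\Pi)$ and $A_\theta\cup S$ are lower sets.

For any fixed measurable $\psi$ with values in $[0,1]$, the quantity $|A_\theta|+\int_S\psi$ is continuous in $\theta$ and lies in $[\theta,\theta+b]$. We can therefore choose $\theta$ so that it equals $r$.

*Case 1: part (b), or part (a) with $W=L_1c\sqrt d$.* Choose $\theta$ so that $|A_\theta|+|S|/2=r$. For $L_1$ large we have $|S|\ge4c$, so $A^+=A_\theta\cup S$ is large.

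Fix a good value of the internal randomness and run the test on $A^+$. Let $x^1,\dots,x^q$, with $q\le n$, be its evaluation points in $S$. Let $\Pi$ be Poisson with intensity $\nu$, and let $\mathcal E$ be the event that $\Pi$ covers all these points. On $\mathcal E$, the runs on $A(\Pi)$ and $A^+$ coincide. The Harris inequality, Lemma 2.3(a) and $W\ge\sigma$ give
$$\Pr[\mathcal E]\ge(e^{-W/\sigma}/128)^n\ge e^{-6nW/\sigma}.$$

We must show that conditioning on this rare event does not make $V$ large. On $\mathcal E$, call a point of $\Pi$ *essential* if its removal destroys $\mathcal E$. Each essential point is the only point of $\Pi$ in some $O_{x^i}$. There are thus at most $n$ essential points, and they cover volume at most $nv_0$. For the other points, the Mecke equation gives
$$E\sum_{y\in\Pi}\mathbf 1_{\{\Pi\setminus\{y\}\in\mathcal E\}}\,|\{x\in S:x\le y\}|=\Pr[\mathcal E]\int_S\nu(O_x)\,dx\le\Pr[\mathcal E]\,\frac{|S|}{32}.$$
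By (7), $E[V\mid\mathcal E]\le|S|/16$ when $L_2$ is large. With conditional probability at least $3/4$ we therefore have $V\le|S|/4$, and then $A(\Pi)$ is small.

It follows that either the test errs on $A^+$, or with probability at least $\frac34\Pr[\mathcal E]$ the set $A(\Pi)$ is small and the test errs on it. Averaging over the internal randomness yields
$$2\beta\ge\tfrac38\,e^{-6nW/\sigma}.$$
In (a) we have $nW/\sigma\le C_rc^2NR(N)$. In (b) we have $nW/\sigma\le C_rN[1+cR(N/c)]$. This settles Case 1.

*Case 2: part (a) with $W=\sigma$.* Put
$$\gamma=L_0(c+\sqrt{v_0\omega})/\omega.$$
By (7) and $c\le\omega/L_1$, we have $\gamma\le1$ once $L_1,L_2$ are large in terms of $L_0$.

Let $\mu_0$ and $\mu_1$ be the means of $V$ under the intensities $\nu$ and $(1+\gamma)\nu$. Choose $\theta$ so that $|A_\theta|+(\mu_0+\mu_1)/2=r$. By Lemma 2.3(a),
$$\Gamma:=\mu_1-\mu_0=\int_Se^{-\nu(O_x)}\big(1-e^{-\gamma\nu(O_x)}\big)dx\ge\gamma|S|/C.$$
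Under any intensity at most $2\nu$, the events that $x$ and $x'$ are covered have covariance at most $2\nu(O_x\cap O_{x'})$. Hence
$$\operatorname{Var}V\le2\int|\{x\in S:x\le y\}|^2\,\nu(dy)\le Cv_0\omega.$$
For $L_0$ large, it follows that $c\le\Gamma/8$ and $\operatorname{Var}V\le\Gamma^2/128$.

Fix a good value of the internal randomness. Let $O$ be the union of the orthants $O_x$ over the evaluation points $x\in S$, so that $\nu(O)\le n$. Put $\nu'=\nu+\gamma\nu|_O$. Under $\nu'$ the mean of $V$ is at most $\mu_0+\gamma nv_0$. By (7), this is at most $\mu_0+\Gamma/8$ when $L_2$ is large.

Now apply Chebyshev's inequality at distance $\Gamma/4$. Under $(1+\gamma)\nu$, the set $A(\Pi)$ is large with probability at least $7/8$. Under $\nu'$, it is small with probability at least $7/8$. The two intensities agree on $O$, so the observations have the same law under both. Consequently one of the following holds:

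- under $(1+\gamma)\nu$, the set is large and declared small with probability at least $3/8$;
- under $\nu'$, the set is small and declared large with probability at least $3/8$.

In the second alternative, the Cauchy–Schwarz inequality and the change-of-intensity formula show that the same event has probability at least $(3/8)^2e^{-\gamma^2n}$ under $\nu$. The intensities $\nu$ and $(1+\gamma)\nu$ do not depend on the internal randomness, so averaging gives
$$2\beta\ge\tfrac9{128}\,e^{-\gamma^2n}.$$
Finally, $\gamma^2n\le C_rN(c^2/\omega+v_0)\le C_r(c^2NR(N)+1)$. Decreasing $c_0$ if necessary completes the proof. □

**Corollary 4.1:** Let $d\ge2$, $c\le c_0(r)$ and $2^d\le N\le(c_0\sqrt d/c)^d$. The infimum $\beta_N$ of $\beta$ over nonadaptive procedures satisfies
$$1+\log(1/\beta_N)\asymp1+c^2\sqrt d\,N^{1+1/d},$$
with constants depending only on $r$. If also $N\le c(c_0\sqrt d/c)^d$, the same holds for the infimum over all procedures, with constants depending only on $r$ and $c$.

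**Proof:** Combine Theorems 3.1 and 4.1. For the second assertion, use $cR(N/c)\le\sqrt d\,N^{1/d}$. □

## 5 Application: Value-at-Risk Estimation

Consider a portfolio loss
$$Y=y_0-\sum_iw_i\exp\Big(\sum_{j=1}^db_{ij}X_j\Big),$$
with independent risk factors $X_j$, long positions $w_i\ge0$ and loadings $b_{ij}\ge0$. This loss is monotone, and its Value-at-Risk at level $r$ is $\xi_r$.

Suppose $Y$ has a density at least $f_0$ on $[\xi_r-\varepsilon,\xi_r+\varepsilon]$. Then (1) holds with $c=f_0\varepsilon$. By Theorem 3.1, the miss probability is at most $\alpha$ as soon as
$$N\ge\max\Big\{2^d,\ \Big(\frac{C\log(2/\alpha)}{\sqrt d\,f_0^2\varepsilon^2}\Big)^{d/(d+1)}\Big\}.$$
This requirement is sublinear in $\log(1/\alpha)$, whereas an exponent proportional to $N$ leads to a linear requirement. One set of runs serves every choice of $r$, $\varepsilon$ and $\alpha$.

## 6 Conclusions

In monotone models the large deviation exponent of a quantile estimator can grow faster than the sample size. In the range of Corollary 4.1, its best order for nonadaptive plans is $1+c^2\sqrt d\,N^{1+1/d}$, uniformly in the dimension.

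Three limitations remain. For $e^{\sqrt d}<N<2^d$, our two exponents can differ by a factor $\log(e+d/\log N)$. For adaptive procedures we have not determined the dependence on $c$. Finally, the constants are large, and we count only evaluations of $h$, not the work of generating the balanced sample. We make no claim of a numerical advantage at customary sample sizes.

## 7 Appendix

**Proof of Lemma 2.1:** Up to null sets, the cell partition and $\mathcal V_k$ are invariant under the reflections $x_j\mapsto1-x_j$. We may therefore assume that $f$ is non-decreasing. We will take $g=K^{\otimes d}f$ for a Markov kernel $K$ on the unit interval that only moves points upward. Let $\mu$ denote Lebesgue measure on that interval.

The intervals *of level $j$* are obtained by cutting each $I_i$ into $2^j$ equal parts. Let $E_j$ be conditional expectation given this partition. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$. For $\ell\in\mathbb N_0^d$, put $\Delta_\ell=\bigotimes_i\Delta_{\ell_i}$. These are mutually orthogonal projections summing to the identity, and
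$$\sum_B|B|\,\delta_B(g)^2=\sum_{|\ell|_1>k}\|\Delta_\ell g\|^2. \tag{8}$$

*Step 1: a kernel for the last interval.* In this step $m=1$. We construct an upward kernel $H$ such that $\mu H$ has a square-integrable density and, for bounded $\varphi$,
$$\sum_{\ell\ge0}(5/4)^\ell\|\Delta_\ell H\varphi\|^2\le\int H(\varphi^2)\,d\mu. \tag{9}$$

Let $T_j=[1-2^{-j},1)$ and $J_j=T_j\setminus T_{j+1}$. Let $\rho$ be the probability measure that is uniform on each $J_j$ and has $\rho(T_j)=\min(1,(2/3)^{j-11})$. Its density is square integrable because $2(2/3)^2<1$. For $x\in J_j$, set $H(x,\cdot)=\rho(\cdot\mid T_{j+1})$. Summing over $j$ gives $\rho/2\le\mu H\le3\rho$.

Let $s^2=\operatorname{Var}_{\mu H}\varphi$, so that $\operatorname{Var}_\rho\varphi\le2s^2$. The function $u=H\varphi-\int\varphi\,d\rho$ is constant on each $J_j$. It vanishes there for $j<11$. For $j\ge11$, Jensen's inequality gives $u^2\le2(3/2)^{j-10}s^2$ on $J_j$.

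For $\ell\ge1$, the only interval of level $\ell-1$ on which $u$ can vary is $T_{\ell-1}$. Hence $\|\Delta_\ell H\varphi\|^2\le\int_{T_{\ell-1}}u^2$, and
$$\sum_{\ell\ge1}(5/4)^\ell\|\Delta_\ell H\varphi\|^2\le\sum_{j\ge11}5(5/4)^{j+1}\,2^{-j-1}\cdot2(3/2)^{j-10}s^2=150(5/8)^{11}s^2\le s^2.$$
Adding the term $\ell=0$, which equals $(\int H\varphi\,d\mu)^2$, proves (9).

*Step 2: mixing the levels.* Return to general $m$. Let $K_j$ send a point in an interval of level $j$ to a uniform point in the next such interval. On the last interval, let $K_j$ act as a rescaled copy of $H$. Using (9) on the last interval and Jensen's inequality on the others, we get
$$\sum_{\ell\ge0}(5/4)^{(\ell-j)_+}\|\Delta_\ell K_j\varphi\|^2\le\int K_j(\varphi^2)\,d\mu.$$

Put $\pi_j=t(1-t)^j$ for $j\ge0$, and
$$K=\sum_j\pi_jK_j,\qquad b_\ell=\sum_j\pi_j(4/5)^{(\ell-j)_+}.$$
By the Cauchy–Schwarz inequality,
$$\|\Delta_\ell K\varphi\|^2\le b_\ell\sum_j\pi_j(5/4)^{(\ell-j)_+}\|\Delta_\ell K_j\varphi\|^2.$$

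To bound $b_\ell$, let $y_\ell=\sum_{j\le\ell}\pi_j(4/5)^{\ell-j}$. Since $y_\ell\ge t(1-t)^\ell$, we have $b_\ell=y_\ell+(1-t)^{\ell+1}\le y_\ell/t$. Thus
$$b_{\ell+1}=b_\ell-y_\ell/5\le(1-t/5)b_\ell.$$
As $b_0=1$, this gives $b_\ell\le e^{-t\ell/5}$, and therefore
$$\sum_\ell e^{t\ell/5}\|\Delta_\ell K\varphi\|^2\le\int\varphi^2\,d(\mu K).$$

So $\sum_\ell e^{t\ell/10}\Delta_\ell K$ is a contraction from $L^2(\mu K)$ to $L^2(\mu)$. Its $d$-th tensor power is also a contraction. With $g=K^{\otimes d}f$ and $f^2=f$, this reads
$$\sum_{\ell\in\mathbb N_0^d}e^{t|\ell|_1/5}\|\Delta_\ell g\|^2\le\int g.$$
Because $K$ moves upward, $f\le g\le1$, and so $\|g\|^2\ge\int f$. Subtracting $\|g\|^2$ gives
$$(e^{tk/5}-1)\sum_{|\ell|_1>k}\|\Delta_\ell g\|^2\le\int(g-f). \tag{10}$$

*Step 3: the bias.* The function $d(\mu K_j)/d\mu-1$ is a sum of two terms. The first equals $(p_{i-1}-p_i)/p_i$ on the first level-$j$ interval of each $I_i$, and vanishes elsewhere. The second is the density of $\mu H$, composed with the affine map from the last level-$j$ interval onto the unit interval, and vanishes outside that last interval.

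Since $(p_{i-1}-p_i)^2/p_i\le9/s_m$ and $p_m=1/s_m$, the $L^2$ norm of this sum is at most $C2^{-j/2}/m$. Using $\pi_j\le t$, we obtain
$$\|d(\mu K)/d\mu-1\|\le Ct/m.$$
The relative entropy of $(\mu K)^{\otimes d}$ with respect to $\mu^{\otimes d}$ is therefore at most $Cdt^2/m^2$. Pinsker's inequality gives (b). Part (c) follows from (8), (10), part (b) and the inequality $e^x-1\ge xe^{x/2}$.

*Step 4: the exceptional cells.* Write $I_i=[e_{i-1},e_i)$ and $e_{m+1}=1$. For $i\in\{0,\dots,m+1\}^d$, put
$$\phi(i)=\sup\{f(y):y_j\le e_{i_j}\text{ for all }j\},$$
with $\sup\emptyset=0$. The kernel $K$ moves $I_i$ into $I_i\cup I_{i+1}$, where $I_{m+1}=\emptyset$. Hence on the cell with index $i$,
$$\phi(i-\mathbf 1)\le f\le g\le\phi(i+\mathbf 1).$$
Let $\mathcal B$ consist of the cells for which the two outer values differ. Then (a) holds.

If $\iota$ has law $p^{\otimes d}$, the volume of these cells is $E[\phi(\iota+\mathbf 1)-\phi(\iota-\mathbf 1)]$. This is at most the total variation distance between $\iota+\mathbf 1$ and $\iota-\mathbf 1$. By subadditivity of squared Hellinger distance, it is at most
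$$\Big(d\sum_i(\sqrt{p_{i+1}}-\sqrt{p_{i-1}})^2\Big)^{1/2}\le\Big(\frac{4d(m+2)}{s_m}\Big)^{1/2}\le\frac{C\sqrt d}m.\qquad\square$$

**Proof of Lemma 2.2:** Put $\Xi=Q_ng-Pg$. Up to null sets, the cube is a compact group under digitwise addition modulo 2, and the Walsh functions are its characters. A common shift of all the $U_i$ preserves their joint law, the event $G$ and the weights. The mean measure of $Q_n$ is thus a shift-invariant probability measure, so it is Lebesgue measure. Hence $E\Xi=0$.

We first show that, for all real $\lambda$,
$$Ee^{\lambda n\Xi}\le C\exp\{Cn\lambda^2(e^{|\lambda|}\delta^2+1/D)\}. \tag{11}$$
Once $\Xi$ has been bounded on $G$, we may drop the conditioning at the cost of a factor 2. Let $v$ be the projection of $g$ on $\mathcal V_k$. Then $\|v\|\le1$, $|v|\le\sqrt D$ and $P(g-v)=0$.

Suppose $|\lambda|\le D^{-1/2}$. With $Y_\alpha=(P_n-P)(\chi_\alpha g)$,
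$$\Xi=P_n(g-v)-\sum_{\alpha\ge1}Z_\alpha Y_\alpha+|Z|^2P_ng.$$
On $G$, therefore,
$$\lambda n\Xi\le\lambda nP_n(g-v)+2|\lambda|\sqrt{nD}\sum_\alpha|Y_\alpha|+4|\lambda|D.$$
Since $|2\lambda(g-v)|\le4$, independent sampling gives $Ee^{2\lambda nP_n(g-v)}\le e^{Cn\lambda^2\delta^2}$. By convexity and Hoeffding's lemma,
$$E\exp\Big(4|\lambda|\sqrt{nD}\sum_\alpha|Y_\alpha|\Big)\le\max_\alpha E\exp\big(4|\lambda|\sqrt n\,D^{3/2}|Y_\alpha|\big)\le2e^{8\lambda^2D^3}.$$
Also $4|\lambda|D\le2+2\lambda^2D^2$. Since $D^3\le n/D$, the Cauchy–Schwarz inequality yields (11).

Suppose next that $|\lambda|>D^{-1/2}$. On $G$,
$$|\Xi-(P_n-P)(g-\bar v)|\le|Z|^2+\sqrt D\,|Z|+T\le CD^{-3/2}\le C|\lambda|/D.$$
The function $w=g-\bar v$ satisfies $|w|\le1$ and $\|w\|\le\delta$. Hence
$$\log Pe^{\lambda(w-Pw)}\le P(e^{\lambda w}-1-\lambda w)\le\lambda^2e^{|\lambda|}\delta^2,$$
and (11) follows in this range as well.

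It remains to remove the prefactor in (11). Let $\lambda_0=[n(\delta^2+1/D)]^{-1/2}$, which is at most 1. For $\lambda\ge\lambda_0$, the prefactor can be absorbed into the exponent. For $0\le\lambda\le\lambda_0$, use
$$e^{ax}\le1+ax+a^2e^{|x|}\qquad(0\le a\le1)$$
with $a=\lambda/\lambda_0$ and $x=\lambda_0n\Xi$. By (11) at $\pm\lambda_0$, we have $Ee^{|x|}\le C$. Since $E\Xi=0$,
$$Ee^{\lambda n\Xi}\le1+Cn\lambda^2(\delta^2+1/D).\qquad\square$$
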